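\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\rank}{\operatorname{rank}}

\title{A Sharp Landau--Widom Lower Bound for Arbitrary Submatrices of the DFT Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contiguous submatrix of the discrete Fourier transform (DFT) matrix has only logarithmically many singular values away from $0$ and $1$. We ask whether any other choice of rows and columns does better. For the DFT of any finite abelian group of order $M$, with column set $A$ and row set $B$, we define a number $X$ that measures the distance of $(A,B)$ from periodic pairs. For prime $M$ and $|A|,|B|\le M/2$, it equals $|A||B|/M$. As $X\to\infty$, we prove that the squared singular values satisfy $\sum\lambda(1-\lambda)\ge(\pi^{-2}-o(1))\log X$. We also prove that an approximation with squared Frobenius error at most $\eps\le1$ has rank at least $|A||B|/M+(\pi^{-2}-o(1))\log X\log(\eps^{-1}\log X)$, provided $\log(1/\eps)=o(\log X/(\log\log X)^2)$. Contiguous submatrices show that both constants are optimal. The results follow from a nonasymptotic lower bound on the number of singular values in an interval.
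\end{abstract}

\section{Introduction}

The eigenvalues of the operator that limits a signal to an interval in time and an interval in frequency cluster near $1$ and $0$~\cite{SP,Slepian}. Landau and Widom~\cite{LW} described the transition between the clusters: when the time-bandwidth product $X$ is large, the numbers $\log\frac{\lambda}{1-\lambda}$ have density $\pi^{-2}\log X$ on the real line.

In finite dimensions, the corresponding eigenvalues are the squared singular values of a contiguous submatrix of the DFT matrix. Their clustering underlies the low-communication DFT of Edelman, McCorquodale, and Toledo~\cite{EMT} and fast algorithms for Fourier extension~\cite{MH}. Zhu, Karnik, Davenport, Romberg, and Wakin~\cite{ZKDRW} gave a nonasymptotic bound of order $\log N\log\frac1\eps$ on the number of eigenvalues in $(\eps,1-\eps)$ for a block with $N$ columns, a fixed fraction of the total. The sharp leading constant for the prolate sequences and functions was later obtained in~\cite{KRD}, and the conditioning of DFT submatrices was studied in~\cite{Barnett,SU}. For more general sets there are estimates in terms of the size of the boundary~\cite{MRS,KDL}. On the real line, Abreu and Speckbacher~\cite{AS} showed that an interval maximizes the largest eigenvalue when the frequency set is an interval.

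These results leave open whether contiguous blocks are the most compressible submatrices of the DFT matrix, or whether a better choice of indices removes the logarithm. The answer must depend on arithmetic. If the columns are periodic under a subgroup and the rows are periodic under its annihilator, every singular value is $0$ or $1$; see~\cite{DS,DVB} for such examples. For prime order there are no nontrivial examples of this kind, and Chebotar\"ev's theorem says that all submatrices have full rank~\cite{Tao}. That algebraic statement does not control numerical rank.

In this paper, we show that approximate periodicity is the only way to beat the Landau--Widom law. Theorem~\ref{thm:main} applies to every submatrix of the DFT of every finite abelian group and makes no assumption on the shape of the index sets. It gives a stability theorem for commuting time and frequency projections (Corollary~\ref{cor:stab}) and a lower bound on numerical rank (Corollary~\ref{cor:rank}), each with the optimal leading constant. For prime order, the latter is a robust counterpart of Chebotar\"ev's theorem. We know of no earlier logarithmic lower bound for arbitrary DFT submatrices.

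\section{Main Results}

\subsection{Time and Band-limiting to Arbitrary Sets}

Let $G$ be an abelian group of order $M$ and $\widehat G$ its group of characters, both written additively. The normalized DFT matrix is $\mF[\xi,x]=M^{-1/2}\overline{\xi(x)}$. The usual DFT is the case $G=\Z_M$. For $A\subset G$ and $B\subset\widehat G$, define the projections
\[
\mP=\operatorname{diag}(1_A),\qquad \mQ=\mF^*\operatorname{diag}(1_B)\mF .
\]
Let $\lambda^{(0)}\ge\dots\ge\lambda^{(M-1)}$ be the eigenvalues of $\mP\mQ\mP$. The nonzero ones are the squares of the nonzero singular values of the submatrix $\mF_{B,A}$, and their sum is $|A||B|/M$. Put
\[
V=\sum_k\lambda^{(k)}(1-\lambda^{(k)})=\tfrac12\|\mP\mQ-\mQ\mP\|_F^2,
\qquad
\calN(z_1,z_2)=\#\{k:z_1\le z(\lambda^{(k)})\le z_2\},
\]
where $z(\lambda)=\log\frac{\lambda}{1-\lambda}$.

For a subgroup $H\subset G$ with annihilator $H^\perp\subset\widehat G$, let
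\[
a(H)=\sum_{E\in G/H}\min(|E\cap A|,|E\setminus A|),\qquad
b(H)=\sum_{E\in \widehat G/H^\perp}\min(|E\cap B|,|E\setminus B|).
\]
These are the numbers of indices that must be changed to make $A$ periodic under $H$ and $B$ periodic under $H^\perp$. We define the {\em effective time-bandwidth product}
\[
X=\max\Big\{\frac{\alpha\beta}{M}:\ \alpha,\beta\in\Z_{\ge0},\ \text{every subgroup $H$ has } a(H)\ge\alpha\text{ or }b(H)\ge\beta\Big\}.
\]
Write $a=\min(|A|,M-|A|)$ and $b=\min(|B|,M-|B|)$. Taking $H=G$ and $H=\{0\}$ shows that $X\le ab/M$. There are two basic cases in which this is nearly an equality.
\begin{itemize}
\item If $M$ is prime, there are no other subgroups, so $X=ab/M$ for all $A$ and $B$.
\item If $A$ is an interval in $\Z_M$, then $X\ge ab/(2M)$ for all $M$ and $B$. Indeed, an interval of length at most $M/2$ meets a coset of $H$ in at most $\lceil|H|/2\rceil$ points, so $a(H)\ge a/2$ when $H\neq\{0\}$.
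\end{itemize}

\subsection{Eigenvalue Distribution}

In what follows $\ell=\log X$, and we assume $\ell\ge2$ in every formula involving $\ell$. The constants $C$, and those implied by $O(\cdot)$, are absolute unless stated otherwise.

\begin{thm}\label{thm:main}(Landau--Widom lower bound)
For any finite abelian group $G$, any $A\subset G$ and $B\subset\widehat G$, any $L\ge1$, and any $-L\le z_1<z_2\le L$,
\[
\calN(z_1,z_2)\ \ge\ \frac{z_2-z_1}{\pi^2}\,\ell-C\log^2(2+V)\,(z_2-z_1+\log\ell)(L+\log\ell).
\]
\end{thm}

For fixed $z_1,z_2$, the error is of lower order whenever $\log(2+V)=o(\sqrt\ell/\log\ell)$. Thus the spectrum contains a full Landau--Widom transition unless $V$ is far larger than it is for intervals.

Some dependence on $V$ is necessary. In $\Z_M$, let $A$ be an interval with $N=\lfloor M^{3/4}\rfloor$ elements, and let $B$ be a progression with $N$ elements and step $\lfloor M/N\rfloor$. Then $X\to\infty$, while the large sieve inequality gives $\lambda^{(0)}\to0$. However, a large $V$ itself prevents compression, so the following corollaries need no hypothesis on $V$.

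\begin{cor}\label{cor:stab}(Stability)
For any $G$, $A$, and $B$,
\[
V\ge\frac{\ell}{\pi^2}-C\log^4\ell,\qquad
\sum_k\mathsf h(\lambda^{(k)})\ge\frac\ell3-C\log^4\ell,
\]
where $\mathsf h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)$. Moreover, for all positive integers $\alpha,\beta$ with
\[
\alpha\beta>M\exp\big(\pi^2V+C\log^4(2+V)\big),
\]
there is a subgroup $H$ with $a(H)<\alpha$ and $b(H)<\beta$.
\end{cor}

For example, if $V$ is bounded, then changing $O(\sqrt M)$ rows and columns makes $\mP$ and $\mQ$ commute exactly. The second sum is the entanglement entropy of free fermions with momenta $B$ in the region $A$, and $\frac13$ is its known coefficient for intervals in an infinite chain~\cite{JK}.

Let $\rank_\eps(\mF_{B,A})$ be the least rank of a matrix whose squared Frobenius distance from $\mF_{B,A}$ is at most $\eps$.

\begin{cor}\label{cor:rank}(Numerical rank)
For any $G$, $A$, $B$, and $\eps\in(0,1]$,
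\[
\rank_\eps(\mF_{B,A})\ \ge\ \frac{|A||B|}{M}+\frac{\ell}{\pi^2}\log\frac{\ell}{\pi^2\eps}-C\log^2\ell\,\log^2\frac\ell\eps .
\]
\end{cor}

The constant $\pi^{-2}$ cannot be improved in any of these statements.

\begin{prop}\label{prop:sharp}
Let $A$ and $B$ be intervals in $\Z_M$ of length at most $M/2$, and let $\ell\to\infty$. Then $V=\ell/\pi^2+O(1)$, and $\calN(z_1,z_2)\sim(z_2-z_1)\ell/\pi^2$ for fixed $z_1<z_2$. If in addition $|B|/M$ is bounded below, $\eps\le1$, and $\log(1/\eps)=o(\ell/\log^2\ell)$, then
\[
\rank_\eps(\mF_{B,A})-\frac{|A||B|}{M}\ \sim\ \frac{\ell}{\pi^2}\log\frac\ell\eps .
\]
\end{prop}

In this range and for prime $M$, contiguous blocks therefore minimize the numerical rank among all submatrices of the same dimensions, up to and including the second term. When a distributed DFT is computed by compressing each block, as proposed in~\cite{EMT}, no other assignment of indices to processors improves that term.

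\section{Proof of the main results}

Landau and Widom obtain their law from the four corners of a time-frequency rectangle. Arbitrary sets have no evident corners, and most of our work consists of finding them. We show that the approximate periods of $A$ grow linearly, which forces a cyclic structure. In the resulting coordinates, both $A$ and $B$ have a sharp rising edge and a sharp falling edge at most scales, although the coordinates and the edges may change with the scale. Each of the four pairs of edges then supplies a quarter of the eigenvalues.

\subsection{Supporting Results}

On $\R$ we use $\widehat g(\omega)=\int g(y)e^{-2\pi iy\omega}dy$. The first lemma is an immediate consequence of~\cite[Corollary 3]{KRD}.

\begin{lem}\label{lem:pswf}
Let $I,J\subset\R$ be bounded intervals, $c=|I||J|$, and $0<\eta\le\frac12$. There is a subspace of $L^2(\R)$ of dimension at least $c-C\log(2+c)\log\frac1\eta$ whose unit vectors have Fourier transform supported in $J$ and norm at most $\eta$ outside $I$.
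\end{lem}

In the next two lemmas, $S$ is a symmetric set that contains $0$ and generates a finite abelian group $\Gamma$. We write $kS$ for its $k$-fold sumset and $\|x\|_S$ for the least $k$ with $x\in kS$. Also, $[-N,N]u=\{ju:j\in\Z,\ |j|\le N\}$. The first is standard; see~\cite{Olson} for a sharper form.

\begin{lem}\label{lem:growth}
If $kS\ne\Gamma$, then $|kS|\ge k|S|/3$.
\end{lem}
\begin{proof}
There are elements $x_m$ with $\|x_m\|_S=m$ for all $m\le k$. The sets $x_m+S$ with $m<k$ divisible by $3$ are disjoint subsets of $kS$.
\end{proof}

The second is a rank-one Freiman-type theorem. Tao and Vu~\cite{TV} prove much more general results of this kind. We give a direct proof using Ruzsa's covering argument and a spectral gap estimate of the type used in~\cite{DSC}.

\begin{lem}\label{lem:freiman}
Let $K\ge1$ be an integer, and suppose $|mS|\le Km|S|$ for $1\le m\le2500K^2$. Then there are a subgroup $H$, an element $u$ generating $\Gamma/H$, and an integer $N\ge0$ such that
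\[
S\subset H+[-N,N]u,\qquad |H|(2N+1)=O(K^8|S|).
\]
\end{lem}
\begin{proof}
Let $k=500K^2$ and $D=\max_x\|x\|_S$. If $D<k$, take $H=\Gamma$ and $N=0$. Assume $D\ge k$.

Choose a maximal $E\subset3S$ for which the sets $e+S$, $e\in E$, are disjoint. Then $|E|\le4K$ and $3S\subset E+2S$, so $kS\subset(k-2)E+2S$. Applying this to an element of norm $k$ gives $e\in E$ and $0\le j\le k$ with $\|je\|_S\ge(k-2)/(4K)$. The norms of $0,e,\dots,je$ change by at most $3$ at each step, so they meet every interval $[6m,6m+2]$ with $0\le 6m\le\|je\|_S$. Hence $Z=\{0,e,\dots,ke\}+S$ has at least $k|S|/(30K)$ elements.

Suppose that for each $0\le m\le k$ there is $x_m\in(m+1)S$ outside $mS+[-k,k]e$. Then the sets $x_m+Z$ with $3\mid m$ are disjoint subsets of $5kS$. This gives $k^2/(90K)\le5Kk$, which is false. So $(m+1)S\subset mS+[-k,k]e$ for some $m\le k$. Iterating gives $\Gamma=kS+[-Dk,Dk]e$, and therefore
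\[
|\Gamma|=O(K^5D|S|).
\]

Let $f$ be the function $\|\cdot\|_S$ minus its mean. The disjoint translates of $S$ by elements of norm $0,3,6,\dots$ show that $\sum f^2\ge D^3|S|/C$. On the other hand, $\sum_x|f(x+t)-f(x)|^2\le4|\Gamma|$ for $t\in2S$. By Parseval's identity, there is a nontrivial character $\chi$ for which the mean of $|\chi-1|^2$ over $2S$ is $O(K^5/D^2)$. For $s\in S$, average the inequality $|\chi(s)-1|^2\le2|\chi(s+t)-1|^2+2|\chi(t)-1|^2$ over $t\in S$. Since $|2S|\le2K|S|$, we get $|\chi(s)-1|=O(K^3/D)$.

Take $H=\ker\chi$, $n=|\Gamma/H|$, $u$ with $\chi(u)=e^{2\pi i/n}$, and the least admissible $N$. Then $1\le N=O(nK^3/D)$, so $|H|(2N+1)=O(K^3|\Gamma|/D)=O(K^8|S|)$.
\end{proof}

The last lemma passes from $\R$ to $\Z_n$ by averaging the Zak transform~\cite[Ch.~8]{Gro}.

\begin{lem}\label{lem:zak}
For each $n\ge1$ there is a linear contraction $W:L^2(\R)\to\C^{\Z_n}$ with the following properties.
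\begin{enumerate}
\item[(i)] Let $J\subset\Z_n$. Restricting $g$ to $\{y:\lfloor y\rfloor\bmod n\in J\}$ restricts $Wg$ to $J$. Restricting $\widehat g$ to $\{\omega:\lfloor n\omega\rfloor\bmod n\in J\}$ restricts the DFT of $Wg$ to $J$.
\item[(ii)] For smooth compactly supported $g$, we have $\|Wg\|\ge\|g\|-O\big(\|g'\|+\|(1+|y|)g\|/n\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\theta\in[0,1]^2$ and $j\in\Z_n$, put
\[
\calZ g(\theta)[j]=\sum_{m\in\Z}g(j+\theta_1+mn)\,e^{-2\pi i\theta_2(j+\theta_1+mn)/n}.
\]
By Parseval's identity in $\theta_2$, $\calZ$ is an isometry into $L^2([0,1]^2;\C^{\Z_n})$. Let $Wg=\int\calZ g(\theta)\,d\theta$. By Poisson summation, the DFT of $\calZ g(\theta)$ at $k$ is
\[
n^{-1/2}e^{2\pi i\theta_1k/n}\sum_{m\in\Z}\widehat g\Big(m+\frac{k+\theta_2}{n}\Big)e^{2\pi im\theta_1}.
\]
These two formulas give (i). For (ii), apply the Poincar\'e inequality on the square, using $\partial_1\calZ g=\calZ(g')-\frac{2\pi i\theta_2}{n}\calZ g$ and $\partial_2\calZ g=-\frac{2\pi i}{n}\calZ(yg)$.
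\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\alpha,\beta$ attain the maximum defining $X$. With $C_0$ a sufficiently large absolute constant, set
\[
\Lambda=C_0(1+V)^8,\qquad r_0=\Lambda M/\beta,\qquad R=\alpha/\Lambda^5 .
\]
We may assume $L\log^2\Lambda\le\ell$ and $z_2-z_1>2/\ell$, since otherwise the asserted bound is negative for large $C$. In particular $\log(R/r_0)=\ell-6\log\Lambda>0$.

\subsubsection*{Step 1 (approximate periods grow linearly)}
For $t\in G$ and $r\ge0$, put
\[
d(t)=|A\setminus(A+t)|,\qquad \mu(t)=\Big|\frac1M\sum_{\xi\in B}\xi(t)\Big|^2,\qquad S_r=\{t:d(t)\le r\}.
\]
The function $d$ is even and subadditive, so $kS_r\subset S_{kr}$. We regard $\mu$ as a measure on $G$. Since $V=\|\mP\mQ(\mI-\mP)\|_F^2$,
\begin{equation}\label{eq:V}
V=\sum_t d(t)\mu(t).
\end{equation}
For any subgroup $H$, we have
\begin{equation}\label{eq:sub}
\max_{t\in H}d(t)\ge\frac{a(H)}2,\qquad \mu(G\setminus H)\ge\frac{b(H)}{2M},\qquad \max_{t\notin H}\mu(t)\le\frac{b(H)^2}{M^2}.
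\end{equation}
Indeed, the mean of $d$ over $H$ is $\sum_{E\in G/H}|E\cap A||E\setminus A|/|E|$. By Parseval's identity, $M\mu(G\setminus H)$ is the same expression for $B$ and the cosets of $H^\perp$. The last bound holds because $\sum\xi(t)$ over a coset of $H^\perp$ vanishes when $t\notin H$.

We claim that
\begin{equation}\label{eq:linear}
\frac{r}{96V}\le|S_r\cap\langle S_{r_0}\rangle|\le|S_r|\le48r\qquad(r_0\le r\le\alpha/8).
\end{equation}
Since $b(G)=0$, we have $a(G)\ge\alpha$. Let $r_*$ be the least $r$ with $a(\langle S_r\rangle)\ge\alpha$. It is positive, because $S_0$ is a subgroup with $a(S_0)=0$. The subgroup $H_-$ generated by $\{d<r_*\}$ has $a(H_-)<\alpha$, and hence $b(H_-)\ge\beta$. So $m=\mu(G\setminus H_-)\ge\beta/(2M)$, and $V\ge r_*m$ by \eqref{eq:V}.

Put $\rho=2V/m$, so that $r_*\le\rho\le r_0$. By \eqref{eq:V}, $\mu(S_\rho\setminus H_-)\ge m/2$. By \eqref{eq:sub}, each point outside $H_-$ has mass at most $4m^2$. Hence $|S_\rho|\ge1/(8m)=\rho/(16V)$. With $k=\lfloor r/\rho\rfloor$, the set $kS_\rho\subset S_r$ is not all of $\langle S_\rho\rangle$, because $d$ reaches $\alpha/2$ on that subgroup. Lemma~\ref{lem:growth} now gives the lower bound in \eqref{eq:linear}.

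For the upper bound, let $H=\langle S_r\rangle$, so that $a(H)\ge\alpha$. Replace $A$ by its complement in each coset of $H$ where it is the majority. The resulting set $A'$ has $a(H)$ elements, and $|A'\cap(A'+t)|=a(H)-d(t)$ for $t\in H$. The sum of these numbers is at most $a(H)^2$, so at most $2a(H)$ elements of $H$ have $d\le a(H)/4$. Lemma~\ref{lem:growth} with $k=\lfloor a(H)/(4r)\rfloor$ gives $k|S_r|/3\le2a(H)$. This proves \eqref{eq:linear}. In particular,
\begin{equation}\label{eq:size}
|S_r|\ge r/\Lambda\quad(r_0\le r\le R),\qquad |\langle S_{r_0}\rangle|\ge\alpha/\Lambda.
\end{equation}

\subsubsection*{Step 2 (cyclic coordinates)}
A {\em chart} consists of subgroups $H_0\subset H_1$ of $G$ and an element $u\in H_1$ generating $H_1/H_0$. We write $h=|H_0|$ and $n=|H_1/H_0|$. For $t\in H_1$, let $|t|$ be the least $|j|$ with $t\in ju+H_0$. The {\em dual chart} in $\widehat G$ is $(H_1^\perp,H_0^\perp,v)$, where $v\in H_0^\perp$ satisfies $v(u)=e^{2\pi i/n}$. Its smaller subgroup has order $h^*=M/(hn)$.

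Call $A$ {\em $(w,\alpha)$-regular} in a chart if
\[
h\le w,\qquad |H_1|\ge\alpha/\Lambda^2,\qquad a(H_1)\ge\alpha,\qquad d(t)\le\Lambda^3(w+h|t|)\quad(t\in H_1).
\]
The same definition applies to $B$ in the dual chart, with $b(H_0)$ in place of $a(H_1)$ and $d^*(\xi)=|B\setminus(B+\xi)|$ in place of $d$.

\begin{lem}\label{lem:chart}
The interval $[r_0,R)$ splits into $O(\log\Lambda)$ intervals $[\rho_1,\rho_2)$, each with a chart in which $A$ is $(\Lambda\rho_1,\alpha)$-regular and in whose dual $B$ is $(M/\rho_2,\beta)$-regular.
\end{lem}
\begin{proof}
By \eqref{eq:linear}, Lemma~\ref{lem:freiman} applies to $S_R$ with $K=\lceil4608V\rceil$. It gives $S_R\subset H+[-N,N]u_0$ with $|H|(2N+1)\le\Lambda R$. By \eqref{eq:size}, the order of $u_0$ modulo $H$ is at least $\Lambda^3(2N+1)$. Thus each $t\in S_R$ lies in $H+j(t)u_0$ for a unique $j(t)\in[-N,N]$, and $j(kt)=kj(t)$ as long as $k\,d(t)\le R$. It follows that
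\begin{equation}\label{eq:j}
|H|\,|j(t)|\le\Lambda\,d(t)\qquad(t\in S_R).
\end{equation}
Also $S_{r_0}\not\subset H$ by \eqref{eq:size}. So $j$ does not vanish identically on $S_{r_0}$, and $|H|\le\Lambda r_0$.

Lift $t\in S_R$ to $(t-j(t)u_0,\,j(t))\in H\times\Z$. The homomorphism $(x,j)\mapsto x+ju_0$ maps this lift back to $t$. For $r_0\le r\le R$, the lifts of $S_r$ generate a subgroup
\[
\Gamma_r=H_0\oplus\Z\tilde u,\qquad H_0=\Gamma_r\cap(H\times\{0\}).
\]
If the second coordinate of $\tilde u$ is $g>0$ and $h=|H_0|$, the index of $\Gamma_r$ is $I_r=g|H|/h$. By \eqref{eq:j}, the coefficient of $\tilde u$ in the lift of $t\in S_r$ has modulus at most $\Lambda d(t)/(hI_r)$. Some such coefficient is nonzero, so $r/\Lambda\le|S_r|\le3\Lambda r/I_r$. Therefore $I_r\le3\Lambda^2$, and the increasing family $\Gamma_r$ takes only $O(\log\Lambda)$ values.

Fix an interval $[\rho_1,\rho_2)$ on which $\Gamma_r$ is constant. Let $H_1=\langle S_{\rho_1}\rangle$ and $u$ be the images of $\Gamma_r$ and $\tilde u$ in $G$. Then $(H_0,H_1,u)$ is a chart, and
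\begin{equation}\label{eq:low}
d(t)<\rho_2\quad\Longrightarrow\quad t\in H_1\ \text{ and }\ h|t|\le\Lambda d(t).
\end{equation}

Among the lifts of $S_{\rho_1}$, let $s$ have the largest $\tilde u$-coefficient $\nu\ge1$. Then $\rho_1/\Lambda\le|S_{\rho_1}|\le3h\nu\le3\Lambda\rho_1$. The group $\Gamma_r/\langle s\rangle$ has order $h\nu$, and the lifts project onto a generating set with at least $|S_{\rho_1}|/3$ elements. By Lemma~\ref{lem:growth}, each element of the quotient is a sum of at most $10\Lambda^2$ of these generators. Hence an element of $\Gamma_r$ with coefficient $j$ is a sum of at most $10\Lambda^2$ lifts and a multiple $ms$ with $|m|\le|j|/\nu+10\Lambda^2$. Subadditivity gives
\begin{equation}\label{eq:up}
d(t)\le20\Lambda^2\rho_1+3\Lambda h|t|\qquad(t\in H_1).
\end{equation}
We also have $h\le\Lambda r_0\le\Lambda\rho_1$, $|H_1|\ge\alpha/\Lambda$, and $a(H_1)\ge\alpha$. So $A$ is regular as claimed.

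By \eqref{eq:sub} and \eqref{eq:up}, $a(H_0)\le40\Lambda^2R<\alpha$, and so $b(H_0)\ge\beta$. Next, $h^*\le\Lambda M/\alpha\le M/\rho_2$ and $|H_0^\perp|=M/h\ge\beta/\Lambda^2$. Finally, let $\xi\in H_0^\perp$. For $t\in H_1$ we have $1-\operatorname{Re}\xi(t)\le2\pi|t||\xi|/n$. Parseval's identity, \eqref{eq:V}, and \eqref{eq:low} give
\[
d^*(\xi)=M\sum_t\mu(t)(1-\operatorname{Re}\xi(t))\le\frac{2MV}{\rho_2}+2\pi\Lambda Vh^*|\xi| .
\]
So $B$ is regular as claimed.
\end{proof}

\subsubsection*{Step 3 (sharp edges)}
In a chart, call $x\in G$ a {\em rising $(\rho,\rho')$-edge} of $A$ if the cosets $x+ju+H_0$ with $-\rho'/h\le j<\rho'/h$ are distinct and at most $\rho$ of their points violate the rule ``in $A$ if and only if $j\ge0$.'' A {\em falling} edge is a rising edge of the complement of $A$.

\begin{lem}\label{lem:edge}
Let $A$ be $(w,\alpha)$-regular in a chart, with $2w\le\alpha/\Lambda^5$. Then $[2w,\alpha/\Lambda^5]$ splits into $O(\log\Lambda)$ intervals with the following property. Whenever $[\rho,\rho']$ lies in one of them and $\rho'\ge12\rho$, the set $A$ has a rising and a falling $(5\rho,\rho'/2)$-edge.
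\end{lem}
\begin{proof}
Label the points of $A$ by one and the other points by zero. Arrange each coset $x+H_1$ in a cycle by listing $x+H_0,\ x+u+H_0,\dots$ in turn. Let $q\ge\max(w,2)$ be an integer. Two points at distance less than $q$ in a cycle differ by some $t\in H_1$ with $h|t|\le2q$. There are at most $5q$ such $t$, and each has $d(t)\le3\Lambda^3q$. So, over all cycles, there are at most $15\Lambda^3q^2$ differently labelled pairs at distance less than $q$.

Conversely, an arc of length at least $q$ with at least $m$ points of each label contains at least $q\min(m,q)/16$ such pairs. This is clear if some $q$ consecutive points include at least $q/4$ of each label. Otherwise, sliding a window of length $q$ one point at a time shows that the same label fills more than three quarters of every window. Each point with the other label then belongs to at least $3q/4$ pairs.

Call an arc a {\em $k$-rise} if it splits into an initial part with at least $k$ zeros and a final part with at least $k$ ones. We apply the two bounds twice.

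First take $q=\lfloor\alpha/\Lambda^4\rfloor$. If no cycle had $q$ points of each label, we would get $a(H_1)\le240\Lambda^3q<\alpha$. So some cycle does. Split it into two arcs with at least $k_0=\lfloor q/2\rfloor$ zeros each. One of the arcs has at least $k_0$ ones, so there is a $k_0$-rise $J_0$. Note that $k_0\ge\alpha/\Lambda^5$.

Next take $q=w_0=\lfloor2w\rfloor$. This shows that there are at most $240\Lambda^3$ disjoint $w_0$-rises. Define the weight of an arc as the largest number of disjoint $w_0$-rises in it.

Given a $k_i$-rise $J_i$, let $k_{i+1}$ be the largest $k\in[w_0,k_i]$ such that $J_i$ contains two disjoint $k$-rises, and let $J_{i+1}$ be the lighter of the two. If there is no such $k$, set $k_{i+1}=w_0$ and stop. The weight is at least halved at each step, so there are $O(\log\Lambda)$ steps. The intervals $[k_{i+1},k_i]$ cover $[2w,\alpha/\Lambda^5]$.

Suppose $k_i\ge12k_{i+1}$, and put $k=k_{i+1}+1$. Then $J_i$ does not contain two disjoint $k$-rises. Remove its shortest initial segment with $k$ zeros and its shortest final segment with $k$ ones. The remainder has at least $k_i-k$ points of each label. Cut it just after its $k$th one. The part of $J_i$ before the cut is a $k$-rise, so the remainder has fewer than $k$ zeros after the cut. Thus the remainder has at least $k_i-2k$ points on each side of the cut, and at most $2k$ of its points violate the rule ``zeros before, ones after.'' Moving the cut by fewer than $h\le k_{i+1}$ places, to a boundary between cosets of $H_0$, gives a rising $(5k_{i+1},k_i/2)$-edge. This is also a $(5\rho,\rho'/2)$-edge for all $[\rho,\rho']\subset[k_{i+1},k_i]$.

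Finally, repeat the argument for the complement of $A$ and take the common refinement of the two partitions.
\end{proof}

For each interval of Lemma~\ref{lem:chart} with $\Lambda^4\rho_1<\rho_2/2$, apply Lemma~\ref{lem:edge} to $A$ at scale $r$ and to $B$ at scale $M/r$. Both applications cover $\Lambda^4\rho_1\le r\le\rho_2/2$. Take the common refinement and discard the pieces whose endpoints have ratio less than $12$. We obtain $O(\log^2\Lambda)$ {\em ranges} $[r,r']$ with disjoint interiors such that
\begin{equation}\label{eq:ranges}
\ell-O(\log^2\Lambda)\le\sum\log(r'/r)\le\ell .
\end{equation}
Each range has a chart with $h\le r$ and $hn\ge r'$. In it, $A$ has a rising and a falling $(5r,r'/2)$-edge. In the dual chart, $B$ has a rising and a falling $(5M/r',M/(2r))$-edge. Fix these edges. A {\em corner} is a range together with one of its two edges $x$ of $A$ and one of its two edges $\xi$ of $B$.

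\subsubsection*{Step 4 (test vectors at a corner)}
Let $\eta=c_0e^{-2L}\ell^{-3}$, where $c_0$ is a small absolute constant. The implied constants in this step do not depend on $c_0$. Keep only the ranges with
\[
\Delta=\log(r'/r)-10\log(1/\eta)>0,
\]
and fix a corner of such a range. Define a contraction $U:L^2(\R)\to\C^G$ by
\[
(Ug)[x+t]=h^{-1/2}\xi(t)\,(Wg)[j]\qquad(t\in ju+H_0),
\]
with $Ug=0$ outside $x+H_1$. Its DFT vanishes outside $\xi+H_0^\perp$, and
\[
(\mF Ug)[\zeta]=\overline{\zeta(x)}\,(h^*)^{-1/2}\,\widehat{Wg}[k]\qquad(\zeta\in\xi+kv+H_1^\perp).
\]

Set $Y=\eta^2r'/h$ and $\Omega=\eta^2h/r$. Both $Y$ and $n\Omega$ lie in $[1,\eta^2n]$. The {\em time window} of the corner is the union of the cosets $x+ju+H_0$ with $|j|\le2Y$. The {\em frequency window} is the union of the cosets $\xi+kv+H_1^\perp$ with $|k|\le2n\Omega$. Each window lies in the region controlled by the corresponding edge.

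Call $g$ {\em localized} if $\|g\|=O(1)$, $g$ has norm $O(\eta)$ outside $[-Y,Y]$, and $\widehat g$ has norm $O(\eta)$ outside $[-\Omega,\Omega]$. For such $g$:
\begin{enumerate}
\item[(a)] $Ug$ has norm $O(\eta)$ outside the time window, and on any set of at most $5r$ points;
\item[(b)] $\mF Ug$ has norm $O(\eta)$ outside the frequency window, and on any set of at most $5M/r'$ points.
\end{enumerate}
Indeed, by Lemma~\ref{lem:zak}(i), $|(Wg)[j]|^2$ is at most the integral of $|g|^2$ over $\lfloor y\rfloor\equiv j \pmod n$. This gives the first part of (a). It also bounds the squared norm of $Ug$ on a set $E$ by $O(\eta^2)+\int_{-Y}^Yp|g|^2$, where $p(y)$ is the fraction of $x+\lfloor y\rfloor u+H_0$ that lies in $E$. We have $\int_{-Y}^Yp\le|E|/h$. Moreover, $g$ is within $O(\eta)$ in norm of its bandlimited part, which is bounded by $O(\sqrt\Omega)$. The squared norm is therefore $O(\eta^2+\Omega|E|/h)$, which proves (a). In the same way, (b) follows from the bound $O(\eta^2+Y|E|/(h^*n))$.

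Let $P_0$ restrict $g$ to $y\ge0$ if $x$ is rising, and to $y<0$ if it is falling. Let $Q_0$ restrict $\widehat g$ in the same way according to $\xi$. For localized $g$, we have in norm
\begin{equation}\label{eq:inter}
\mP Ug=UP_0g+O(\eta),\qquad \mQ Ug=UQ_0g+O(\eta).
\end{equation}
To see this for a rising $x$, let $A'$ be the union of the cosets $x+ju+H_0$ with $0\le j<n/2$. It differs from $A$ in at most $5r$ points of the time window, so $\mP Ug=1_{A'}Ug+O(\eta)$ by (a). By Lemma~\ref{lem:zak}(i), $1_{A'}Ug=U(1_Eg)$ for a set $E\subset\R$ that agrees with $[0,\infty)$ on $[-Y,Y]$. This gives the first identity. The falling case is the same, and the second identity follows likewise from (b).

The operator $T_0=P_0Q_0P_0$ is diagonalized by the Mellin transform, which is the mechanism behind~\cite{LW}. Suppose both edges are rising, and write $f(y)=y^{-1/2}\tilde f(\log y)$ for $y>0$. The kernel of $Q_0$ is $\frac12\delta+\frac{i}{2\pi}\,\mathrm{p.v.}\frac1{y-y'}$. So $T_0$ acts on $\tilde f(\sigma)$ by convolution with $\frac12\delta+\frac{i}{4\pi}\,\mathrm{p.v.}\frac1{\sinh(\sigma/2)}$. Its multiplier at frequency $\tau$ is
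\[
\lambda=\tfrac12+\tfrac12\tanh(2\pi^2\tau),\qquad\text{that is,}\qquad z(\lambda)=4\pi^2\tau .
\]
Reflecting $y$, or replacing $Q_0$ by $I-Q_0$, gives the other three cases, with $z(\lambda)=\pm4\pi^2\tau$.

Put $y_1=r/(\eta^6h)$ and $y_2=\eta^2Y$, so that $\log(y_2/y_1)=\Delta$. Lemma~\ref{lem:pswf}, applied to $\tilde f$, gives a subspace $\mathcal E$ of the range of $P_0$ with
\begin{equation}\label{eq:dim}
\dim\mathcal E\ge\frac{\Delta\,(z_2-z_1-2/\ell)}{4\pi^2}-O\Big(\log\ell\,\log\frac1\eta\Big).
\end{equation}
It lies in the spectral subspace of $T_0$ for $z_1+1/\ell\le z(\lambda)\le z_2-1/\ell$, and its unit vectors have norm at most $\eta$ outside $y_1\le|y|\le y_2$.

Let $f\in\mathcal E$ be a unit vector. Since $\|\tilde f'\|\le L$, a smooth cutoff in $\sigma$ gives a function $f_1$ supported in $y_1/2\le|y|\le2y_2$ with
\[
\|f-f_1\|\le\eta,\qquad \|f_1'\|=O(L/y_1)=O(\eta^3\Omega).
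\]
Hence $f$ is localized even with $(\eta^2Y,\eta^2\Omega)$ in place of $(Y,\Omega)$. If $g$ is supported in $[-\eta^2Y,\eta^2Y]$, then $|Q_0g(y)|=O(\eta\sqrt Y\|g\|/|y|)$ for $|y|>Y$. So $Q_0f$ is localized with $(Y,\eta^2\Omega)$. The same estimate on the Fourier side shows that $T_0f=P_0Q_0f$ is localized. Lemma~\ref{lem:zak}(ii) applied to $f_1$, and three applications of \eqref{eq:inter}, now give
\begin{equation}\label{eq:approx}
\|Uf\|\ge1-O(\eta),\qquad \mP\mQ\mP\,Uf=UT_0f+O(\eta).
\end{equation}

Finally, let $U$ and $\bar U$ belong to different corners, and let $g$ and $\bar g$ be localized for these corners. Then
\begin{equation}\label{eq:orth}
\langle Ug,\bar U\bar g\rangle=O(\eta).
\end{equation}
If the ranges differ, say $r'\le\bar r$, then the time window of $U$ has at most $\bar r$ points, and \eqref{eq:orth} follows from (a). If the ranges agree but the edges of $A$ differ, the time windows are disjoint. Otherwise the two edges would be at most $4Y$ cosets apart, and at least $r'/4$ points would be subject to two contradictory rules, whereas only $10r$ violations are allowed. If the edges of $B$ differ, the frequency windows are disjoint for the same reason. In both cases \eqref{eq:orth} follows from (a) or (b).

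\subsubsection*{Step 5 (counting)}
Let $[\lambda_*-\delta,\lambda_*+\delta]$ be the interval on which $z_1\le z(\lambda)\le z_2$, and put $\gamma=e^{-L}/(4\ell)$. Since $d\lambda/dz\ge e^{-L}/4$ there, we have $\gamma\le\delta$, and $\|(T_0-\lambda_*)f\|\le(\delta-\gamma)\|f\|$ on each $\mathcal E$.

There are $O(\ell)$ corners $c$. For $f=(f_c)$ in the orthogonal direct sum of their subspaces $\mathcal E_c$, put $\mathcal Uf=\sum_cU_cf_c$. By \eqref{eq:approx} and \eqref{eq:orth},
\[
\|\mathcal Uf\|^2\ge(1-O(\ell\eta))\|f\|^2,\qquad
\|(\mP\mQ\mP-\lambda_*)\mathcal Uf\|^2\le\big((\delta-\gamma)^2+O(\ell\eta)\big)\|f\|^2 .
\]
Now $\ell\eta=16c_0\gamma^2$ and $\delta^2-(\delta-\gamma)^2\ge\gamma^2$. For small $c_0$, therefore, $\mathcal U$ is injective and $\|(\mP\mQ\mP-\lambda_*)\mathcal Uf\|\le\delta\|\mathcal Uf\|$. The minimax principle for $(\mP\mQ\mP-\lambda_*)^2$ gives $\calN(z_1,z_2)\ge\sum_c\dim\mathcal E_c$.

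Each range has four corners. By \eqref{eq:ranges}, the sum of $\Delta$ over the retained ranges is $\ell-O(\log^2\Lambda\log\frac1\eta)$. Summing \eqref{eq:dim}, we obtain
\[
\calN(z_1,z_2)\ge\frac{z_2-z_1}{\pi^2}\,\ell-O\Big(\log^2\Lambda\,(z_2-z_1+\log\ell)\log\frac1\eta\Big).
\]
Since $\log\Lambda=O(\log(2+V))$ and $\log\frac1\eta=O(L+\log\ell)$, the theorem follows. \qed

\subsection{Proof of Corollaries~\ref{cor:stab} and~\ref{cor:rank}}

Let $\phi:[0,1]\to[0,1]$ be continuous, with superlevel sets that are intervals, and put $I_L=\int_{-L}^L\phi\big(\frac1{1+e^{-z}}\big)dz$. Applying Theorem~\ref{thm:main} to each superlevel set and integrating over the level gives
\begin{equation}\label{eq:layer}
\sum_{|z(\lambda^{(k)})|\le L}\phi(\lambda^{(k)})\ \ge\ \frac{\ell I_L}{\pi^2}-C\log^2(2+V)\,(I_L+\log\ell)(L+\log\ell).
\end{equation}

For Corollary~\ref{cor:stab}, we may assume $V\le\ell$, because $\mathsf h(\lambda)\ge\lambda(1-\lambda)$. Take $L=2\log\ell$. For $\phi=\lambda(1-\lambda)$ we have $I_L=1-O(1/\ell)$, and for $\phi=\mathsf h$ we have $I_L=\pi^2/3-O(1/\ell)$. This proves the two inequalities. The first implies $\ell=O(1+V)$, and hence $X\le\exp(\pi^2V+C\log^4(2+V))$. For large $C$ this also holds when $X<e^2$. The last assertion now follows from the definition of $X$.

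For Corollary~\ref{cor:rank}, let $\kappa=\rank_\eps(\mF_{B,A})$ and $L_0=\log(\ell/\eps)$. By the Eckart--Young theorem, $\sum_{k\ge\kappa}\lambda^{(k)}\le\eps$. Therefore
\begin{equation}\label{eq:excess}
\kappa-\frac{|A||B|}{M}\ge\sum_{k<\kappa}(1-\lambda^{(k)})-1\ge V-2 .
\end{equation}
For large $C$, this proves the corollary if $V\ge\ell L_0$ or $L_0\ge\ell$. So assume $V\le\ell^2$.

Put $\theta=\pi^2\eps/\ell$ and $\phi(\lambda)=\min(1-\lambda,\lambda/\theta)$. Then
\[
\sum_k\phi(\lambda^{(k)})\le\sum_{k<\kappa}(1-\lambda^{(k)})+\frac{\ell}{\pi^2},
\qquad
I_\infty=\log\frac1\theta+\Big(1+\frac1\theta\Big)\log(1+\theta)\ge\log\frac1\theta+1 .
\]
With $L=2L_0$, we have $I_\infty-I_L\le e^{-L}(1+1/\theta)=O(1/\ell)$. Hence \eqref{eq:layer} gives
\[
\sum_{k<\kappa}(1-\lambda^{(k)})\ge\frac{\ell}{\pi^2}\log\frac1\theta-O(L_0^2\log^2\ell),
\]
and \eqref{eq:excess} completes the proof. \qed

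\subsection{Proof of Proposition~\ref{prop:sharp}}

Here $\ell=\log(ab/M)+O(1)$. For $0<|t|\le M/2$, we have $d(t)=\min(|t|,a)$ and $\mu(t)=\sin^2(\pi bt/M)/(\pi t)^2+O(M^{-2})$. By \eqref{eq:V},
\[
V=\frac2{\pi^2}\sum_{t=1}^a\frac{\sin^2(\pi bt/M)}{t}+O(1)=\frac{\ell}{\pi^2}+O(1).
\]
The measures $\pi^2\ell^{-1}\sum_k\lambda^{(k)}(1-\lambda^{(k)})\delta_{\lambda^{(k)}}$ on $[0,1]$ thus have total mass tending to $1$. By Theorem~\ref{thm:main}, each weak limit dominates Lebesgue measure, and so equals it. This gives the asymptotic formula for $\calN(z_1,z_2)$.

For the rank we use displacement structure, as was done for the prolate matrix in~\cite{KRD}. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the block of $\mQ$ with rows in $A$ and columns outside $A$. Their squares are the numbers $\lambda^{(k)}(1-\lambda^{(k)})$, apart from zeros. For $\mD=\operatorname{diag}(e^{2\pi ix/M})$, the matrix $\mD\mQ-\mQ\mD$ has rank at most two. The entries of $\mD$ on $A$ and on its complement lie on disjoint arcs, whose endpoints have cross-ratio $\varrho=\sin^2(\pi a/M)/\sin^2(\pi/M)\le a^2$. In this situation, Beckermann and Townsend~\cite[Theorem 2.1 and proof of Corollary 4.2]{BT} give $\sigma_{2k+1}\le4e^{-\pi^2k/\log(16\varrho)}\sigma_1$. Since $\sigma_1\le\frac12$,
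\begin{equation}\label{eq:zol}
\#\{k:\lambda^{(k)}(1-\lambda^{(k)})>\theta\}\le\frac2{\pi^2}\log(4a)\log\frac4\theta+2\qquad(0<\theta<1).
\end{equation}
Because $b/M$ is bounded below, $\log(4a)\sim\ell$.

Choose $L\sim\log(\ell/\eps)$ with $\ell Le^{-L}=o(\eps)$. Integrating \eqref{eq:zol} over $0<\theta<e^{-L}$ shows that the sum of $\min(\lambda,1-\lambda)$ over the eigenvalues with $|z(\lambda)|>L$ is $o(\eps)$. We may therefore discard those with $z(\lambda)<-L$, which gives
\[
\rank_\eps(\mF_{B,A})-\frac{ab}M\le\calN(-L,L)-\sum_{|z(\lambda^{(k)})|\le L}\lambda^{(k)}+1 .
\]
By \eqref{eq:zol}, the first term on the right is at most $(2+o(1))\ell L/\pi^2$. By \eqref{eq:layer} with $\phi(\lambda)=\lambda$, for which $I_L=L$, the sum is at least $(1-o(1))\ell L/\pi^2$. This proves the upper bound, and Corollary~\ref{cor:rank} gives the matching lower bound. \qed

\begin{thebibliography}{99}

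\bibitem{SP} D. Slepian and H. O. Pollak, ``Prolate spheroidal wave functions, Fourier analysis and uncertainty---I,'' {\em Bell Syst. Tech. J.}, vol.~40, 1961.

\bibitem{Slepian} D. Slepian, ``Prolate spheroidal wave functions, Fourier analysis, and uncertainty---V: The discrete case,'' {\em Bell Syst. Tech. J.}, vol.~57, 1978.

\bibitem{LW} H. J. Landau and H. Widom, ``Eigenvalue distribution of time and frequency limiting,'' {\em J. Math. Anal. Appl.}, vol.~77, 1980.

\bibitem{EMT} A. Edelman, P. McCorquodale, and S. Toledo, ``The future fast Fourier transform?'' {\em SIAM J. Sci. Comput.}, vol.~20, 1999.

\bibitem{MH} R. Matthysen and D. Huybrechs, ``Fast algorithms for the computation of Fourier extensions of arbitrary length,'' {\em SIAM J. Sci. Comput.}, vol.~38, 2016.

\bibitem{ZKDRW} Z. Zhu, S. Karnik, M. A. Davenport, J. Romberg, and M. B. Wakin, ``The eigenvalue distribution of discrete periodic time-frequency limiting operators,'' arXiv:1707.05344, 2017.

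\bibitem{KRD} S. Karnik, J. Romberg, and M. A. Davenport, ``Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences,'' {\em Appl. Comput. Harmon. Anal.}, vol.~55, 2021; arXiv:2006.00427.

\bibitem{Barnett} A. H. Barnett, ``How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?'' {\em SIAM Rev.}, vol.~64, 2022.

\bibitem{SU} R. Shah and J. Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135, 2026.

\bibitem{MRS} F. Marceca, J. L. Romero, and M. Speckbacher, ``Eigenvalue estimates for Fourier concentration operators on two domains,'' {\em Arch. Ration. Mech. Anal.}, vol.~248, 2024.

\bibitem{KDL} A. Kulikov and M. Dam Larsen, ``Sharp estimates for eigenvalues of localization operators with applications to area laws,'' arXiv:2603.23832, 2026.

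\bibitem{AS} L. D. Abreu and M. Speckbacher, ``Optimal concentration in the Paley-Wiener space,'' arXiv:2607.19192, 2026.

\bibitem{DS} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' {\em SIAM J. Appl. Math.}, vol.~49, 1989.

\bibitem{DVB} S. Delvaux and M. Van Barel, ``Rank-deficient submatrices of Fourier matrices,'' {\em Linear Algebra Appl.}, vol.~429, 2008.

\bibitem{Tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' {\em Math. Res. Lett.}, vol.~12, 2005.

\bibitem{JK} B.-Q. Jin and V. E. Korepin, ``Quantum spin chain, Toeplitz determinants and the Fisher--Hartwig conjecture,'' {\em J. Stat. Phys.}, vol.~116, 2004.

\bibitem{Olson} J. E. Olson, ``On the sum of two sets in a group,'' {\em J. Number Theory}, vol.~18, 1984.

\bibitem{TV} T. Tao and V. Vu, ``John-type theorems for generalized arithmetic progressions and iterated sumsets,'' {\em Adv. Math.}, vol.~219, 2008.

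\bibitem{DSC} P. Diaconis and L. Saloff-Coste, ``Moderate growth and random walk on finite groups,'' {\em Geom. Funct. Anal.}, vol.~4, 1994.

\bibitem{Gro} K. Gr\"ochenig, {\em Foundations of Time-Frequency Analysis}. Birkh\"auser, 2001.

\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' {\em SIAM J. Matrix Anal. Appl.}, vol.~38, 2017; arXiv:1609.09494.

\end{thebibliography}

\end{document}
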